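# Directed networks with identical link weights approximate every controllability landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several types of individual dynamics are scattered at random over a large network with independent link weights, the number of driver nodes is symmetric in the densities of the types and smallest at equal densities. We determine what remains of this picture for arbitrary fixed link weights and generic parameters of the types. The expected number of drivers never decreases when types are relabelled or merged, and we prove that this is the only constraint. Every continuous normalized landscape that obeys it is a uniform limit of landscapes of strongly connected directed networks with identical link weights and in- and out-degrees at most three. In an explicit family with in- and out-degrees at most two, a single node controls the network with high probability at every fixed choice of positive densities except equal densities. There, $k$ types need at least of order $N/(\ln N)^{k+1}$ drivers. Equal densities remain asymptotically optimal in the worst case over all networks.

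---

A linear system $\dot{\mathbf x}=\Phi\mathbf x+B\mathbf u$ is controllable if its inputs can steer it between any two states [1]. For a network of $N$ nodes, the usual measure of difficulty is the number of drivers $N_D$, the least number of independent input signals that achieves this. Structural control theory computes $N_D$ from the wiring diagram when all nonzero parameters are independent [2,3]. If each node also has an independent self-loop, one signal always suffices [4].

Zhao, Wang, Liu and Slotine [5] studied the more realistic situation in which nodes fall into a few types and nodes of one type share their individual dynamics. They found that $N_D$ is invariant under exchanging the densities of two types, is largest when one type occupies the whole network, and is smallest at the *symmetry point*, where all densities are equal (see also the review [6]). Their derivation keeps the link weights independent. They left dependent weights as an open problem, with preliminary evidence that equal weights matter little outside very dense networks. Equal or symmetric link weights have been treated in Refs. [7–9], but to our knowledge the possible dependence of $N_D$ on the densities has not been determined.

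Here we determine it, up to normalization and uniform approximation. The first two findings of Ref. [5] follow from one inequality that holds for every coupling matrix. The third does not survive: any behavior compatible with that inequality occurs in sparse networks whose links all have weight one.

We begin with first-order dynamics. Let $A\in\mathbb R^{N\times N}$ be a fixed coupling matrix, and let $k\ge2$ types have self-loop weights $w=(w_1,\dots,w_k)$. An assignment $c$ of types to nodes gives $\Phi=A+\operatorname{diag}(w_{c(v)})$. By exact controllability theory [7],

$$N_D(\Phi)=\max_{\lambda\in\mathbb C}\mu(\lambda),\qquad \mu(\lambda)=\dim\ker(\lambda I-\Phi).\tag{1}$$

This number takes one value, denoted $N_D(A,c)$, for all $w$ outside a proper algebraic set (see Supplemental Material, SM Sec. 1). **All results below concern such generic $w$.**

Nodes receive their types independently, with probabilities $\rho=(\rho_1,\dots,\rho_k)$ in the simplex $\Sigma$. The symmetry point is $\rho^*=(1/k,\dots,1/k)$. We define the *controllability landscape* of $A$ by

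$$g_A(\rho)=\frac{\mathbb E_\rho N_D(A,c)}{N_D(A)}.\tag{2}$$

It compares the network with the same network without individual dynamics, and it equals $1$ at the corners of $\Sigma$.

Any map $\phi$ from $\{1,\dots,k\}$ to itself relabels or merges types. It sends $\rho$ to the vector $(\phi\rho)_j=\sum_{i:\phi(i)=j}\rho_i$. For every $A$ and every $\phi$,

$$g_A(\phi\rho)\ge g_A(\rho)\tag{3}$$

(SM Sec. 1). Permutations give the exchange symmetry, and constant maps show that the corners are worst.

Equation (3) does not locate the optimum. Consider $m$ undirected triangles that share one node, with unit weights and two types of densities $\rho$ and $1-\rho$. As $m\to\infty$, the landscape tends to $\max\{\rho^2,\,2\rho(1-\rho),\,(1-\rho)^2\}$ (SM Sec. 1). The symmetry point is a local maximum, and the optimum splits into $\rho=1/3$ and $\rho=2/3$. In directed networks the effect can be far larger.

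**Theorem 1 (reversal).** *For each $k\ge2$ there are $\gamma>0$ and a sequence of strongly connected directed networks with $N\to\infty$, unit link weights, and in- and out-degrees at most two, such that:*

*(a) At $\rho^*$, with probability tending to one, $N_D\ge\gamma N/(\ln N)^{k+1}$.*

*(b) At every other fixed $\rho$ with positive entries, with probability tending to one, the network is controllable by one signal applied to one node.*

The mechanism is arithmetic. Two directed cycles with unit weights share an eigenvalue exactly when they contain the types in the same proportions. A cycle of length $k$ can therefore resonate with a typical long cycle only if the densities are close to multiples of $1/k$. Our networks are rings of such pairs of cycles, and each resonant pair carries a localized eigenvector (SM Secs. 2 and 3).

The main result shows that such resonances can be placed at will. Call $g:\Sigma\to[0,1]$ *admissible* if it is continuous, equals $1$ at the corners, and satisfies $g(\phi\rho)\ge g(\rho)$ for all $\phi$ and $\rho$.

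**Theorem 2 (all landscapes).** *A function on $\Sigma$ is a uniform limit of controllability landscapes if and only if it is admissible. Moreover, for every admissible $g$ and $\varepsilon>0$ there are $\kappa>0$ and arbitrarily large strongly connected directed networks $A$, with zero diagonal, unit link weights, and in- and out-degrees at most three, such that*

$$\sup_{\rho\in\Sigma}|g_A(\rho)-g(\rho)|\le\varepsilon,\qquad N_D(A)\ge\kappa N.\tag{4}$$

A map $\phi$ that is not a permutation sends $\Sigma$ into its boundary. Hence every continuous symmetric function $\Sigma\to[0,1]$ that equals $1$ on the boundary is admissible. In particular, the nearly optimal densities can be confined to any prescribed neighborhood of any nonempty closed symmetric set in the interior. The bound $N_D(A)\ge\kappa N$ shows that these differences involve a finite fraction of the nodes.

The proof pairs a *sampler*, whose eigenvalues record the densities, with *keys* that resonate only at selected densities and at those obtained from them by relabelling and merging (SM Secs. 4 and 5). If dense real coupling matrices are allowed, the logarithm in Theorem 1(a) can also be removed. One signal then suffices at all densities a prescribed distance away from $\rho^*$ and from the boundary (SM Sec. 5).

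The networks in Theorems 1 and 2 can be covered by disjoint directed cycles. With independent link weights they would need just one driver [3], and by Eq. (3) this would hold at every density. Their landscapes are thus caused entirely by the equality of the weights.

The symmetry point keeps one form of optimality. Write $\rho_{\max}=\max_i\rho_i$.

**Theorem 3 (worst case).** *For every coupling matrix $A$ and every $\rho$,*

$$\mathbb E_\rho N_D(A,c)\le\rho_{\max}N+3N^{2/3}.\tag{5}$$

*If $A$ is symmetric, then*

$$\mathbb E_\rho N_D(A,c)\le\rho_{\max}N_D(A)+3N^{2/3}.\tag{6}$$

*Undirected stars attain both bounds up to $O(N^{2/3})$.*

The proof is in SM Sec. 6. The largest possible expected fraction of drivers therefore tends to $\rho_{\max}$, whose unique minimum is $1/k$, at $\rho^*$. Equation (6) also shows that directed links are necessary in Eq. (4): large undirected networks with $N_D(A)\ge\kappa N$ satisfy $g_A\le\rho_{\max}+o(1)$.

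Theorems 1 and 2 extend to individual dynamics of any order $d$. Let a node $v$ of type $i$ obey $p_i(\partial_t)x_v=\sum_u a_{vu}x_u$ plus its input, where the $p_i$ are monic polynomials of degree $d$ with generic coefficients. Both theorems then hold with the same networks (SM Sec. 7).

In summary, for generic individual dynamics, monotonicity under relabelling and merging is the only restriction on the shape of a controllability landscape. The optimality of equal densities found in Ref. [5] depends on the independence of the link weights, even at bounded degree. Equal densities are the best guarantee for a large unknown network, but for a particular network they can cost almost $N$ drivers where one would do.

Our examples are designed networks, and they do not conflict with the simulations of random networks in Ref. [5]. The constant $\kappa$ supplied by our proof is very small, and its best value is unknown. It also remains open to characterize the landscapes of undirected networks, which can break the optimality of the symmetry point but must obey Eq. (6).

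---

# Supplemental Material

## 1. Generic self-loop weights

Define $N_D(A,c)=\min_{w\in\mathbb R^k}N_D(\Phi)$. At a minimizing $w$, choose $B$ with $N_D(A,c)$ columns that makes the system controllable. Some $N\times N$ minor of $[B,\Phi B,\dots,\Phi^{N-1}B]$ is nonzero there. This minor is a polynomial in $w$, so the minimum is attained everywhere outside a proper algebraic set.

The assignment $\phi\circ c$ with weights $w_i$ gives the same matrix as $c$ with weights $w_{\phi(i)}$. Hence $N_D(A,\phi\circ c)\ge N_D(A,c)$, and averaging gives Eq. (3). Each $g_A$ is a polynomial in $\rho$, and constant maps $\phi$ give $g_A\le1$. Landscapes and their uniform limits are therefore admissible, which is the "only if" part of Theorem 2.

There are countably many networks with unit weights. We can therefore fix a $w$ that attains the minimum for all of them, under all assignments, and whose entries are algebraically independent over $\mathbb Q$. Put

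$$z_i(\lambda)=\lambda-w_i .$$

Polynomials in $z=(z_1,\dots,z_k)$ will have coefficients in the field of algebraic numbers.

**Lemma 1.** *If an irreducible polynomial $F$ vanishes at $z(\lambda)$, then a polynomial $Q$ vanishes at $z(\lambda)$ if and only if $F$ divides $Q$.*

*Proof.* The $k-1$ differences $z_i(\lambda)-z_1(\lambda)$ are algebraically independent. The prime ideal of polynomials vanishing at $z(\lambda)$ therefore has height at most one. It contains the nonzero prime ideal $(F)$, so the two are equal. ∎

We call $F$ the *mode* of $\lambda$. The *composition* of a set of nodes is the vector $b$ that counts its types. Write $z^b=\prod_i z_i^{b_i}$ and $|b|=\sum_i b_i$. If $h$ is the greatest common divisor of the entries of $b\ne0$, then

$$z^b-1=\prod_{\zeta^h=1}\bigl(z^{b/h}-\zeta\bigr).\tag{S1}$$

These factors are irreducible: they have no monomial factor, and an invertible monomial change of variables makes them linear. Thus $z^a-1$ and $z^b-1$ have a common factor exactly when $a$ and $b$ are proportional.

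For the network of $m$ triangles, deleting the common node changes each $\mu(\lambda)$ by at most one and leaves $m$ linked pairs. Their characteristic polynomials are $z_1^2-1$, $z_1z_2-1$ or $z_2^2-1$. These are pairwise coprime, so by Lemma 1 different kinds of pair share no eigenvalue. Each pair has simple eigenvalues. Hence $N_D$ is within one of the number of pairs of the most frequent kind, which gives the limit stated in the main text.

## 2. Chains and necklaces

A *chain* is a directed path $1\to2\to\dots\to n$ together with some backward links $v'\to v$, where $v'>v$. All links have weight one. Suppose that node $1$ also receives a link from an outside node of amplitude $u_0$. The eigenvector equations on the chain are

$$u_{v-1}=z_{c(v)}u_v-\sum_{v'>v,\ v'\to v}u_{v'},\qquad v=1,\dots,n.\tag{S2}$$

For each value of $u_n$ they have exactly one solution, and $u_0=P(z)u_n$ for a polynomial $P$, the *polynomial of the chain*.

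To compute $P$, draw points $0,1,\dots,n$. Node $v$ gives a *step* from $v-1$ to $v$ of weight $z_{c(v)}$. A backward link $v'\to v$ gives a *jump* from $v-1$ to $v'$ of weight $-1$. By (S2), $P$ is the sum, over all routes from $0$ to $n$, of the product of the weights. It follows that:

- Joining chains in series multiplies their polynomials.
- A plain path of composition $b$ has $P=z^b$.
- A *cycle*, whose only backward link is $n\to1$, has $P=z^b-1$.
- The part of $P$ of highest degree is a monomial, and so the same holds for every factor of $P$.

A *necklace* has hubs $h_j$ and *units* $j$, indexed modulo $M$. Unit $j$ consists of two chains. Both receive a link from $h_{j-1}$ at their first node and send a link to $h_j$ from their last node. Every necklace is strongly connected.

Let $P_j,P_j'$ be the polynomials of the two chains. At a given $\lambda$, call the unit *resonant* if $P_j=P_j'=0$, and *cancelling* if $P_j=-P_j'\ne0$. Let $R(\lambda)$ and $C(\lambda)$ count these units. The next proof is a propagation argument in the style of zero forcing [10].

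**Lemma 2.** *In a necklace,*

$$R(\lambda)\le\mu(\lambda)\le\max\{1,\ R(\lambda)+C(\lambda)\}.\tag{S3}$$

*Suppose that $R(\lambda)+C(\lambda)=0$, or that none of the $P_j,P_j',z_i$ vanishes at $\lambda$. Then an eigenvector for $\lambda$ is nonzero at every hub, and so $\mu(\lambda)\le1$.*

*Proof.* Let $u_j$ be the amplitude at $h_j$, and let $y_j,y_j'$ be the amplitudes at the last nodes of unit $j$. By (S2), the eigenspace is isomorphic to the solution space of

$$P_jy_j=P_j'y_j'=u_{j-1},\qquad y_j+y_j'=z_{c(h_j)}u_j .$$

Each resonant unit gives a solution with $y_j=1$, $y_j'=-1$ and all other unknowns zero. This proves the lower bound.

If $P_j+P_j'\ne0$, then $u_j=0$ forces $y_j=y_j'=u_{j-1}=0$. So when $R+C=0$, a zero at one hub propagates backward through the whole necklace.

When $R+C>0$, impose $y_j=0$ in the $R+C$ units with $P_j+P_j'=0$. This forces $u_{j-1}=0$ in those units. Backward propagation then makes every hub amplitude zero, and hence every $y_j$ and $y_j'$. Thus $\mu\le R+C$.

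Finally, if none of the $P_j,P_j',z_i$ vanishes, then $u_{j-1}=0$ forces $y_j=y_j'=u_j=0$. A zero at one hub now propagates forward through the whole necklace. ∎

In the necklaces below, one chain of each unit is a series of cycles. These cycles, together with one long cycle through the hubs and the other chains, form the cover mentioned in the main text.

## 3. Reversal at the symmetry point

*Proof of Theorem 1.* Put $L=\lceil(\ln M)^2\rceil$. Take a necklace of $M$ units, each consisting of a cycle of length $k$ and a cycle of length $kL$. Then $N=M(kL+k+1)$, and all in- and out-degrees are at most two. A unit has polynomials $z^a-1$ and $z^b-1$, with $|a|=k$ and $|b|=kL$.

(a) Fix $\lambda$ with $z_1(\lambda)\cdots z_k(\lambda)=1$. A unit is resonant at $\lambda$ if $a=(1,\dots,1)$ and $b=(L,\dots,L)$. At $\rho^*$ this has probability

$$\frac{k!}{k^k}\cdot\frac{(kL)!}{(L!)^k\,k^{kL}}=\Theta\bigl(L^{-(k-1)/2}\bigr),$$

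by Stirling's formula. The number of such units is binomial, with mean $\Theta(NL^{-(k+1)/2})=\Theta(N/(\ln N)^{k+1})$. Chebyshev's inequality and (S3) give (a).

(b) Call $\lambda$ *special* if some $z_i$ or the polynomial of some chain vanishes there. We first show that no unit is cancelling at a special $\lambda$.

By (S1), the mode $F$ of $\lambda$ is either $z_i$ or $z^e-\zeta$, where $e$ has coprime entries and $|\zeta|=1$. If a unit were cancelling, Lemma 1 would show that $F$ divides $z^a+z^b-2$. This is impossible for $F=z_i$, as evaluation at the origin shows.

For $F=z^e-\zeta$, take a zero $\omega$ of $F$ with all $|\omega_i|=1$, and any real vector $\theta$ orthogonal to $e$. The curve $z_i=\omega_i\exp(\sqrt{-1}\,t\theta_i)$, $t\in\mathbb R$, lies in $F=0$. On it, $z^a$ and $z^b$ have modulus one and sum to $2$, so both equal $1$. Hence $b\cdot\theta=0$ for every such $\theta$. Therefore $b=re$ for a positive integer $r$, and $\zeta^r=\omega^b=1$. Then $F$ divides $z^b-1$, so the unit is not cancelling.

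Next, a unit that is resonant at any $\lambda$ has $b=La$, by Lemma 1 and (S1). All entries of $b/(kL)$ are then multiples of $1/k$. The only point of $\Sigma$ whose entries are positive multiples of $1/k$ is $\rho^*$. So under the hypothesis of (b), some $\rho_i$ has distance $\delta>0$ from the multiples of $1/k$. By Hoeffding's inequality [11], the probability that some unit is resonant at some $\lambda$ is at most $2M\exp(-2\delta^2kL)$, which tends to zero.

Outside this event, $R+C=0$ at every special $\lambda$. By Lemma 2, every eigenvector is nonzero at every hub. Reversing all links gives a necklace of the same form with the same compositions, so this also holds for left eigenvectors. The Popov–Belevitch–Hautus test states that a system is controllable if no left eigenvector annihilates $B$. One input at any hub therefore controls the network. ∎

## 4. Keys

The following construction adapts Valiant's representation of arithmetic formulas by sums over paths [12]. The additional difficulty is that it must behave correctly whichever types its nodes receive.

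**Lemma 3.** *For every composition $a$ with $|a|=q\ge2$ there is a chain $K_a$ with in- and out-degrees at most three, counting its two external links, whose polynomial $P$ has these properties.*

*(i) For some assignment using only types $i$ with $a_i>0$, the polynomial $z^a-1$ divides $P$.*

*(ii) For every assignment, $P(\mathbf 1)=0$, where $\mathbf 1=(1,\dots,1)$. If $z^b-1$ divides $P$ and $|b|=q$, then $b=\phi a$ for some map $\phi$.*

*Proof.* A *blocker* $G$ consists of one node, two cycles of length $q$, and one node, joined in series. Its polynomial is

$$\beta=z_iz_{i'}(z^{e}-1)(z^{e'}-1),$$

where $e,e'$ are the compositions of the cycles. Under every assignment, $\beta$ and its gradient vanish at $\mathbf 1$.

Consider a formula built from variables and the constant $-1$ by binary sums and products. We build a chain for it recursively, using new nodes each time.

- An occurrence of a variable is a single node.
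- The constant $-1$ is a blocker with a jump from its first point to its last. Its polynomial is $\beta-1$.
- A product is the series connection of the two chains.
- For a sum of formulas with chains $X$ and $Y$, take the series $G\,X\,G\,Y\,G$. Add jumps from the first point of the whole series to the first points of $X$ and $Y$. Add jumps from the last points of $X$ and $Y$ to the last point of the series.

In the last case the polynomial is

$$(\beta_1-1)P_X\bigl[-1+\beta_2P_Y(\beta_3-1)\bigr]-P_Y(\beta_3-1),$$

which reduces to $P_X+P_Y$ when the $\beta$'s are set to zero. By induction, the polynomial of the chain equals the formula modulo the ideal generated by the blocker polynomials. Here each occurrence of a variable is read as $z_{c(v)}$, where $v$ is its node.

The jumps inside a blocker do not touch its end points. By induction, each point starts at most two jumps and ends at most two. The jumps are distinct, and each spans at least two steps. The chain therefore has unit weights, no self-links, and in- and out-degrees at most three.

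Let $K_a$ be the chain for the right side of the telescoping identity

$$z^a-1=\sum_{j:\,a_j>0}(z_j-1)\,Q_j,\qquad Q_j=\Bigl(\prod_{i<j}z_i^{a_i}\Bigr)\sum_{s=0}^{a_j-1}z_j^{s}.\tag{S4}$$

Powers are written as repeated products, and $1$ is written as $(-1)(-1)$. Let $v_j$ be the node for the variable in the factor $z_j-1$.

For (i), give each variable node the type named in (S4), and give each blocker cycle the composition $a$. Give the remaining nodes any type with $a_i>0$. The formula equals $z^a-1$, and every blocker polynomial is divisible by it.

For (ii), take any assignment $c$, and choose $\phi$ with $\phi(j)=c(v_j)$ whenever $a_j>0$. The blocker ideal contributes nothing to the value or gradient of $P$ at $\mathbf 1$. At that point, the subformula $Q_j$ has value $a_j$ whatever the types of its nodes. Hence

$$P(\mathbf 1)=0,\qquad\nabla P(\mathbf 1)=\phi a .$$

If $P=(z^b-1)H$, then also $\nabla P(\mathbf 1)=H(\mathbf 1)\,b$. Both $\phi a$ and $b$ have entry sum $q$, so $H(\mathbf 1)=1$ and $b=\phi a$. ∎

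## 5. Realization of admissible landscapes

*Proof of Theorem 2.* It remains to prove Eq. (4). Assume $\varepsilon<1$ and put $\eta=\varepsilon/4$. Distances on $\Sigma$ are in the maximum norm. Choose the following constants, in order.

1. Choose $\delta\in(0,1/2)$ so that $g$ differs by at most $\eta$ between points at distance at most $\delta$.
2. Choose a prime $q$ so large that $n=\lceil(q+1)^k\ln(1/\eta)\rceil$ satisfies $2kn\exp(-2\delta^2q)\le\eta$.
3. Let $s$ be the largest number of nodes in a key $K_a$ with $|a|=q$. Put $r=\lceil(q+1)^{(k+1)s}\ln(1/\eta)\rceil$.
4. Choose $\ell$ so large that every atom of the binomial distribution $\operatorname{Bin}(\ell,p)$ is at most $\eta$, for all $p\in[1/k,1-\delta]$.

Build a necklace with units $j=1,\dots,M$. The first chain of each unit, its *sampler*, is a series of $n$ cycles of length $q$. The second chain of unit $j$ is a plain path of $\ell$ nodes, followed by $r$ copies of every key $K_a$ with

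$$|a|=q,\qquad g(a/q)\ge j/M .$$

The network has the required weights and degrees. The size of a unit is bounded independently of $M$, so $M\ge\kappa N$ for a constant $\kappa>0$.

Since $g=1$ at the corners, every unit contains a key. If all nodes have type $1$, then all units are resonant at $z_1=1$, by Lemma 3(ii). Equation (S3) gives $N_D(A)=M$.

Fix $\rho\in\Sigma$. Call a sampler *accurate* if $b/q$ is within $\delta$ of $\rho$ for the composition $b$ of each of its cycles. By Hoeffding's inequality and choice 2, a sampler is accurate with probability at least $1-\eta$.

**Lower bound.** Let $a$ be a most probable composition of $q$ nodes. Its probability is at least $(q+1)^{-k}$, so a sampler contains a cycle of composition $a$ with probability at least $1-\eta$. Since $2\eta<1$, this event is compatible with accuracy. Hence $a/q$ is within $\delta$ of $\rho$, and $g(a/q)\ge g(\rho)-\eta$.

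If $a_i>0$, then type $i$ occurs among $q$ nodes with probability at least $(q+1)^{-k}$ and at most $q\rho_i$. Thus $\rho_i\ge(q+1)^{-k-1}$. A copy of $K_a$ therefore receives the assignment of Lemma 3(i) with probability at least $(q+1)^{-(k+1)s}$. At least one of $r$ copies receives it with probability at least $1-\eta$.

Fix $\lambda$ with $z(\lambda)^a=1$. At least $M(g(\rho)-\eta)-1$ units contain $K_a$, and each of them is resonant at $\lambda$ with probability at least $1-2\eta$. By (S3),

$$\mathbb E_\rho N_D\ge M\bigl(g(\rho)-3\eta\bigr)-1.\tag{S5}$$

**Upper bound.** If $\rho_{\max}>1-\delta$, then $\rho$ is within $\delta$ of a corner, and $N_D\le M\le M(g(\rho)+\eta)$. Assume from now on that $\rho_{\max}\le1-\delta$.

Let $\mathcal S$ be the set of $\lambda$ at which some $z_i$ vanishes, or at which the polynomial of a cycle of length $q$ or of a key vanishes under some assignment. This set is finite and does not depend on $M$, $\rho$ or $c$. Outside $\mathcal S$, Lemma 2 gives $\mu(\lambda)\le1$. Fix $\lambda\in\mathcal S$, with mode $F$.

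*Resonant units.* Suppose that unit $j$ is resonant. By Lemma 1, $F$ divides $z^b-1$ for some cycle of its sampler. In particular $F$ is not a variable, so it also divides the polynomial of one of the unit's keys, say $K_{a'}$.

We claim that $g(b/q)\ge j/M$. This is clear if $b/q$ is a corner. Otherwise the entries of $b$ are coprime, because their sum $q$ is prime. Then $z^b-1$ is irreducible, so it divides the polynomial of the key. Lemma 3(ii) gives $b=\phi a'$, and admissibility gives

$$g(b/q)\ge g(a'/q)\ge j/M .$$

A unit with $j/M>g(\rho)+\eta$ can therefore be resonant only if its sampler is inaccurate. Thus

$$\mathbb E_\rho R(\lambda)\le M\bigl(g(\rho)+2\eta\bigr).$$

*Cancelling units.* Condition on all types in a unit except those on its plain path, whose composition we call $m$. Cancellation then requires $z(\lambda)^m$ to equal one specified nonzero number.

At most one composition does this. Indeed, suppose that $z(\lambda)^m=z(\lambda)^{m'}\ne0$, with $m\ne m'$ and $|m|=|m'|=\ell$. Then $F$ divides the nonzero homogeneous polynomial $z^m-z^{m'}$, so $F$ is homogeneous. Its part of highest degree is a monomial, so $F$ is a constant multiple of some $z_i$. Since $z_i(\lambda)=0$, we must have $m_i=m_i'=0$. But then $z_i$ does not divide $z^m-z^{m'}$, a contradiction.

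By choice 4, applied to the most probable type, any one composition has probability at most $\eta$. Hence $\mathbb E_\rho C(\lambda)\le\eta M$.

For each $\lambda$, the count $R(\lambda)+C(\lambda)$ is a sum of $M$ independent indicators. Its expected absolute deviation from its mean is at most $\sqrt M$. By (S3),

$$\mathbb E_\rho N_D\le M\bigl(g(\rho)+3\eta\bigr)+|\mathcal S|\sqrt M+1.\tag{S6}$$

Bounds (S5) and (S6) are uniform in $\rho$. Dividing by $N_D(A)=M$ proves Eq. (4) for all large $M$. ∎

**A linear gap with real weights.** Let $Z\subset\Sigma$ be a compact symmetric set that avoids $\rho^*$ and the boundary. Choose an admissible $g$ that equals $0$ on $Z$ and $1$ at $\rho^*$, and apply the construction with $\varepsilon=1/4$. Changing one type changes $N_D$ by at most one, so its variance is $O(M)$, by (S7) below. With probability tending to one, $N_D\ge2M/3$ at $\rho^*$, while $N_D\le M/3$ at any given point of $Z$.

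We now use the familiar effect of generic perturbations of low rank [13]. Add a real matrix $uv^{\mathsf T}$ to $A$. Choose $u$ outside the column space and $v$ outside the row space of each singular matrix $\lambda I-\Phi$. There are only finitely many such matrices over all assignments, so this is possible. Every positive $\mu(\lambda)$ drops by one, and every other $\mu(\lambda)$ becomes at most one.

Repeat this $\lfloor M/2\rfloor$ times. No perturbation of that rank can lower $N_D$ by more than $M/2$, at any $w$. With probability tending to one, the resulting network has $N_D\ge M/6\ge\kappa N/6$ at $\rho^*$, and $N_D=1$ at any given point of $Z$.

## 6. Bounds for arbitrary link weights

**Lemma 4.** *Let $H$ be a fixed complex $m\times m$ matrix. Let $D$ be diagonal with independent entries, each taking any given value with probability at most $p$. Then $\mathbb E\dim\ker(H+D)\le pm$.*

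*Proof.* Reveal the leading principal blocks in order. Take a largest nonsingular square submatrix of the current block, possibly empty, and border it with the next row and column. The resulting determinant is a nonconstant affine function of the new diagonal entry. So the rank increases with probability at least $1-p$ at each of the $m$ steps. ∎

Lemma 4 concerns a fixed eigenvalue, whereas the maximizing eigenvalue in Eq. (1) depends on the assignment. The next lemma deals with this.

**Lemma 5.** *Let $f_\alpha(c)\ge0$ be finitely many functions, each changing by at most one when one node changes type. Suppose that $\sum_\alpha f_\alpha\le N$ for every $c$, and that $\mathbb Ef_\alpha\le\tau$ for every $\alpha$. Then $\mathbb E\max_\alpha f_\alpha\le\tau+3N^{2/3}$.*

*Proof.* Let $c^{(v)}$ be $c$ with the type of $v$ resampled. The Efron–Stein inequality [11] states that

$$\operatorname{Var}h\le\tfrac12\sum_v\mathbb E\bigl(h(c)-h(c^{(v)})\bigr)^2=\sum_v\mathbb E\bigl(h(c)-h(c^{(v)})\bigr)_+^2 .\tag{S7}$$

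Put $t=\tau+N^{2/3}$, $\pi_\alpha=\Pr(f_\alpha>t)$ and $h_\alpha=(f_\alpha-t)_+$. Since $\operatorname{Var}f_\alpha\le N/2$, Chebyshev's inequality gives $\pi_\alpha\le1/2$. By Cauchy–Schwarz, $(\mathbb Eh_\alpha)^2\le\frac12\mathbb Eh_\alpha^2$. The last form of (S7) then gives

$$\mathbb Eh_\alpha^2\le2\operatorname{Var}h_\alpha\le2N\pi_\alpha .$$

At most $N/t$ of the functions exceed $t$ at any assignment, so $\sum_\alpha\pi_\alpha\le N^{1/3}$. Therefore

$$\mathbb E\max_\alpha f_\alpha\le t+\Bigl(\sum_\alpha\mathbb Eh_\alpha^2\Bigr)^{1/2}\le\tau+(1+\sqrt2)N^{2/3}.\qquad∎$$

*Proof of Theorem 3.* Fix distinct real weights $w_i$ and put $D=\operatorname{diag}(w_{c(v)})$.

For Eq. (5), apply Lemma 5 to the functions $\mu(\lambda)$, where $\lambda$ ranges over the eigenvalues that occur under some assignment. They sum to at most $N$. Changing one type is a perturbation of rank one, and Lemma 4 bounds each mean by $\rho_{\max}N$.

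For Eq. (6), let $A$ be symmetric. For each eigenvalue $\theta$ of $A$, let $U_\theta$ have $m_\theta\le N_D(A)$ orthonormal columns spanning its eigenspace. By first-order perturbation theory, the eigenvalues of $A+tD$ are $\theta+t\nu+o(t)$, where $\nu$ runs over the eigenvalues of $U_\theta^{\mathsf T}DU_\theta$ with multiplicity. Taking small $t\ne0$, and recalling that $N_D(A,c)$ is a minimum over weights, we obtain

$$N_D(A,c)\le\max_{\theta,\nu}f_{\theta,\nu},\qquad f_{\theta,\nu}=\dim\ker U_\theta^{\mathsf T}(D-\nu I)U_\theta .$$

These functions sum to $N$, and each changes by at most one when one type changes.

Choose a set $J$ of $m_\theta$ rows of $U_\theta$ that form an invertible matrix $T$, and condition on the types outside $J$. Then $U_\theta^{\mathsf T}(D-\nu I)U_\theta=T^{\mathsf T}(D_J+H)T$ for a fixed matrix $H$. Lemma 4 gives $\mathbb Ef_{\theta,\nu}\le\rho_{\max}N_D(A)$, and Lemma 5 gives Eq. (6).

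In a star with unit weights, any vector of sum zero supported on the leaves of type $i$ lies in the eigenspace of $w_i$. Hence $\mathbb E_\rho N_D\ge\rho_{\max}(N-1)-1$, which matches both bounds. ∎

## 7. High-order individual dynamics

For dynamics of order $d$, an eigenvector of the $dN\times dN$ state matrix has the entries $u_v,\lambda u_v,\dots,\lambda^{d-1}u_v$ at node $v$. Thus

$$\mu(\lambda)=\dim\ker\bigl[\operatorname{diag}(p_{c(v)}(\lambda))-A\bigr].$$

Likewise, one input at node $v$ controls the system exactly when, for every $\lambda$, no nonzero left null vector of this matrix vanishes at $v$. The definition of $N_D(A,c)$ and the proof of Eq. (3) are unchanged, with the $kd$ coefficients of the $p_i$ in place of $w$.

Choose these coefficients generic and algebraically independent, and put $z_i(\lambda)=p_i(\lambda)$. The field generated by $z(\lambda)$, $\lambda$ and the $k(d-1)$ nonconstant free coefficients contains all $kd$ coefficients. So $z(\lambda)$ has transcendence degree at least $k-1$, and Lemma 1 holds. Every chain polynomial is still a monic nonconstant polynomial in $\lambda$. The proofs of Theorems 1 and 2 use no other property of $z(\lambda)$, so they apply with the same networks.
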